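# Connected Submodular Maximization by Double Counting: A Short Proof of the $O(\sqrt{k})$ Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of choosing a connected set of at most $k$ vertices in an undirected graph so as to maximize a nondecreasing submodular function $f$ with $f(\emptyset)=0$, given by a value oracle. Kuo, Lin, and Tsai showed that a greedy algorithm for this problem has approximation ratio $O(\sqrt{k})$. Their proof covers a spanning tree of the optimum by small subtrees and then applies the $1-1/e$ theorem for greedy maximization. We give a short, self-contained proof for the same algorithm that needs neither step. It is a single double count, and it yields the ratio $2\sqrt{k}+6$. For positive integer vertex weights and a budget $B$, the same count shows that a variant of the algorithm has ratio $7\sqrt{B}+1$, whatever the maximum degree. Better ratios are known for other algorithms; the contribution here is the simplicity of the proof.

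## I. INTRODUCTION

A wireless mesh network is useful only if its routers can reach one another. A planner who has $k$ routers must therefore choose a connected set of sites. The usual measures of such a choice, such as the number of users served or their total data rate, have diminishing returns. Kuo, Lin, and Tsai [1] modelled this task as the maximization of a nondecreasing submodular function over the connected vertex sets of size at most $k$.

Their algorithm tries every vertex as a root, greedily picks about $\sqrt{k}$ vertices within $\sqrt{k}$ hops of it, and connects the best selection by shortest paths. Their main theorem [1, Theorem 2] states that this is an $O(\sqrt{k})$-approximation.

The earlier proofs of this bound that we know of have two parts. First, a spanning tree of the optimum is covered by $O(\sqrt{k})$ small connected pieces, using either a tree-splitting procedure or, more briefly, an Euler walk around the doubled tree. Second, an approximation theorem for submodular maximization [2], [3] is used to compete with the best piece.

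Both parts can be dropped. We let each vertex of the optimum assign itself to about $\sqrt{k}$ nearby roots, all of them in the optimum. The set assigned to a root may be large and disconnected, so it need not be a feasible solution of any subproblem. This does no harm, because the greedy rule bounds the value of *every* set near the root by a linear function of its size. Summing over the roots, we need only the total size of the assigned sets, and that total is known exactly.

This paper makes two contributions.

- We prove the main theorem of [1], for the same algorithm and under the same hypotheses, with the explicit ratio $2\sqrt{k}+6$. The proof assumes no result from the literature. Its only use of connectivity is that the first $j$ vertices of a breadth-first search lie within $j-1$ hops of its start.
- For positive integer vertex weights and a budget $B$, we obtain the ratio $7\sqrt{B}+1$ by the same argument and a slightly modified algorithm. This implies the ratios that [1] gives for the budgeted problem. An $O(\sqrt{B})$ ratio free of the maximum degree was first obtained in [4].

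Section II contains the complete proof of the main theorem and its application to networks. Section III treats the budget constraint. Section IV discusses related work, and Section V concludes.

## II. CONNECTED SUBMODULAR MAXIMIZATION

In this section, we first prove two elementary inequalities. We then state the algorithm, derive its ratio from these inequalities, and apply the result to network deployment.

### A. Preliminaries

**Definition 1.** Let $V$ be a nonempty finite set and $f:2^V\to\mathbb{R}$. The *gain* of $v$ over $S$ is $f(v\mid S)=f(S\cup\{v\})-f(S)$. The function $f$ is *nondecreasing and submodular* if

$$f(v\mid S)\ \ge\ f(v\mid T)\ \ge\ 0\qquad\text{for all } S\subseteq T\subseteq V \text{ and } v\in V. \tag{1}$$

Throughout, $f$ is such a function, $f(\emptyset)=0$, and $f$ is accessed through a value oracle. An *$\alpha$-approximation algorithm* runs in polynomial time and returns a feasible set whose value is at least $1/\alpha$ times the optimum.

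The first inequality is the submodular form of Shearer's lemma [5], [6]. We include its standard proof.

**Lemma 1.** *Let $D_1,\dots,D_n$ be subsets of $X\subseteq V$, not necessarily distinct. If every element of $X$ lies in exactly $q$ of them, then $q\,f(X)\le\sum_{i=1}^n f(D_i)$.*

**Proof:** Order $X$, and let $P_v$ be the set of elements that precede $v$. Telescoping and (1) give

$$\sum_i f(D_i)=\sum_i\sum_{v\in D_i}f(v\mid D_i\cap P_v)\ \ge\ q\sum_{v\in X}f(v\mid P_v)=q\,f(X).\qquad\blacksquare$$

The second inequality concerns the greedy rule. It is a form of the first step in the classical analysis [2], and we need nothing further from that analysis.

> **Algorithm 1:** $\mathrm{Greedy}(r,W,t)$
>
> **Input:** A set $W\subseteq V$, a root $r\in W$, and an integer $t\ge0$
>
> 1. $S=\{r\}$
> 2. Repeat $t$ times: add to $S$ a vertex $v\in W$ that maximizes $f(v\mid S)$
> 3. Return $S$

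Ties are broken arbitrarily, and the chosen vertex may already belong to $S$.

**Lemma 2.** *If $t\ge1$ and $S=\mathrm{Greedy}(r,W,t)$, then $f(D)\le\left(1+|D|/t\right)f(S)$ for every $D\subseteq W$.*

**Proof:** Any $v\in W$ was a candidate in each of the $t$ steps, and by (1) its gain at that time was at least $f(v\mid S)$. Each step thus raised the value by at least $f(v\mid S)$, so $f(v\mid S)\le f(S)/t$. Adding the elements of $D$ to $S$ one at a time, we get

$$f(D)\le f(S\cup D)\le f(S)+\sum_{v\in D}f(v\mid S)\le\left(1+|D|/t\right)f(S).\qquad\blacksquare$$

### B. The Cardinality-Constrained Problem

**Problem 1.** In the *Maximum Connected Submodular set function (MCS)* problem, the input is an undirected graph $G=(V,E)$, the function $f$, and a positive integer $k$. The task is to maximize $f(S)$ over the sets $S\subseteq V$ such that $G[S]$ is connected and $|S|\le k$.

> **Algorithm 2:** The algorithm of Kuo, Lin, and Tsai for the MCS problem
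>
> **Input:** $G$, $f$, and $k$
>
> 1. $m=\lfloor\sqrt{k}\rfloor$
> 2. For each $r\in V$, let $V_r$ be the set of vertices within $m$ hops of $r$, and let $S_r=\mathrm{Greedy}(r,V_r,m-1)$
> 3. Choose $r^*$ that maximizes $f(S_{r^*})$
> 4. Return the union of shortest paths from $r^*$ to the vertices of $S_{r^*}$, one path for each vertex

In [1], Line 2 is expressed as a greedy run on an auxiliary function that takes the value $f(S\cup\{r\})$ on nonempty sets $S$. Such a run is an execution of Algorithm 1, so the result below applies to [1, Algorithm 2] as it stands.

**Claim 1.** *The output of Algorithm 2 is feasible.*

**Proof:** It consists of $r^*$ and at most $m-1$ paths from $r^*$, each adding at most $m$ vertices. It is therefore connected, and its size is at most $1+(m-1)m\le k$. $\blacksquare$

**Theorem 1.** *Algorithm 2 is a $(2\sqrt{k}+6)$-approximation algorithm for the MCS problem.*

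**Proof:** Let $O$ be a nonempty optimal set and let $A=\max_r f(S_r)$. The output contains $S_{r^*}$, so its value is at least $A$. If $k\le3$, Lemma 1 applied to singletons gives $f(O)\le3A$. Assume now that $k\ge4$, so that $m\ge2$.

Let $q=\min\{|O|,m+1\}$. Assign each $v\in O$ to the first $q$ vertices of a breadth-first search of $G[O]$ from $v$. These vertices are all within $m$ hops of $v$. Hence the set $D_r$ of vertices assigned to $r\in O$ is contained in $V_r$. Each $v\in O$ lies in exactly $q$ of these sets, so $\sum_{r\in O}|D_r|=q|O|$. By Lemma 1 and then Lemma 2,

$$q\,f(O)\ \le\ \sum_{r\in O}f(D_r)\ \le\ \sum_{r\in O}\left(1+\frac{|D_r|}{m-1}\right)A\ =\ \left(|O|+\frac{q\,|O|}{m-1}\right)A. \tag{2}$$

Divide by $q$. Since $|O|\le k$ and $\sqrt{k}<m+1\le3(m-1)$, the two terms satisfy

$$\frac{|O|}{q}\le\sqrt{k}\qquad\text{and}\qquad\frac{|O|}{m-1}\le\frac{(m+1)\sqrt{k}}{m-1}=\sqrt{k}+\frac{2\sqrt{k}}{m-1}\le\sqrt{k}+6.$$

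Thus $f(O)\le(2\sqrt{k}+6)A$. $\blacksquare$

### C. Applications

Let $V$ be a set of router sites, with an edge between two sites that can communicate. Let $U$ be a finite set of users. A router at $v$ offers user $u$ a data rate $T(u,v)\ge0$, which is zero if $u$ is out of range. The *throughput* of a set $S$ of sites is

$$f(S)=\sum_{u\in U}\max_{s\in S}T(u,s),$$

where an empty maximum is zero. If $T(u,v)=1$ whenever $u$ is in range, then $f(S)$ is the number of covered users.

**Corollary 1.** *Algorithm 2 is a $(2\sqrt{k}+6)$-approximation algorithm for maximizing the throughput, or the number of covered users, of a connected network of at most $k$ routers.*

**Proof:** User $u$ contributes $\max\{0,\,T(u,v)-\max_{s\in S}T(u,s)\}$ to $f(v\mid S)$. This quantity is nonnegative and does not increase as $S$ grows. Hence (1) holds, and Theorem 1 applies. $\blacksquare$

## III. CONNECTED SUBMODULAR MAXIMIZATION WITH A BUDGET

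### A. Problem Definition

**Problem 2.** In the *budgeted MCS (MCSB)* problem, the input is an undirected graph $G=(V,E)$, the function $f$, positive integer vertex weights $w$, and a positive integer $B$. The task is to maximize $f(S)$ over the sets $S\subseteq V$ such that $G[S]$ is connected and $w(S)=\sum_{v\in S}w(v)\le B$.

We delete all vertices of weight greater than $B$ and assume that some vertex remains. Let $b_r=B-w(r)$ be the budget left after paying for $r$. Let $d(r,v)$ be the least weight of a path from $r$ to $v$, not counting the weight of $r$.

### B. Approximation Algorithm

Algorithm 3 differs from Algorithm 2 in that the radius and the number of greedy steps depend on $b_r$. In the analysis, a root of weight $w(r)$ is counted $w(r)$ times. As in [4], [7], the heaviest vertex of the optimum is treated separately.

> **Algorithm 3:** An algorithm for the MCSB problem
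>
> **Input:** $G$, $f$, $w$, and $B$
>
> 1. $m=\lfloor\sqrt{B}\rfloor$
> 2. For each $r\in V$, let $V_r=\{v: d(r,v)\le\min\{m,b_r\}\}$, $t_r=\max\{1,\lfloor b_r/m\rfloor\}$, and $S_r=\mathrm{Greedy}(r,V_r,t_r)$
> 3. Choose $r^*$ that maximizes $f(S_{r^*})$
> 4. Return the union of least-weight paths from $r^*$ to the vertices of $S_{r^*}$, one path for each vertex

A greedy run can stop once all gains are zero, because every remaining step may choose $r$. It therefore takes at most $|V|$ steps, even when $B$ is given in binary.

**Claim 2.** *The output of Algorithm 3 is feasible.*

**Proof:** The output is connected. With $r=r^*$, its weight is at most $w(r)+t_r\min\{m,b_r\}\le w(r)+b_r=B$. $\blacksquare$

**Theorem 2.** *Algorithm 3 is a $(7\sqrt{B}+1)$-approximation algorithm for the MCSB problem.*

**Proof:** Let $O$ be a nonempty optimal set, let $h$ be a heaviest vertex of $O$, and let $A=\max_r f(S_r)$. The output has value at least $A$. For every $r$,

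$$b_r+1\le\left(\lfloor b_r/m\rfloor+1\right)m\le2m\,t_r. \tag{3}$$

For $r,v\in O$, a path inside $O$ shows that $d(r,v)\le b_r$. Hence $v\in V_r$ exactly when $d(r,v)\le m$.

*Vertices near $h$.* All weights are at least one, so $|O|\le b_h+1$. Lemma 2 and (3) give

$$f(O\cap V_h)\le(1+2m)A.$$

*The remaining vertices.* Let $F=O\setminus V_h$. Each $r\in O\setminus\{h\}$ has $w(r)\le B/2$, so $t_r\ge B/(4m)$ by (3). Give each such $r$ exactly $w(r)$ slots. There are at most $B$ slots in all.

For $v\in F$, follow a simple path in $G[O]$ from $v$ toward $h$. Stop at the first vertex where the weight seen so far, including that vertex and $v$, exceeds $m$. Since $d(h,v)>m$, this happens before $h$ is reached. Every visited vertex $r$ has $d(r,v)\le m$, and the visited vertices own at least $m+1$ slots. Assign $v$ to exactly $m+1$ of these slots.

The set $D_s$ assigned to a slot $s$ of $r$ is contained in $V_r$. Also, $\sum_s|D_s|=(m+1)|F|\le(m+1)B$. As in (2),

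$$(m+1)f(F)\le\sum_s f(D_s)\le\sum_s\left(1+\frac{4m|D_s|}{B}\right)A\le\bigl(B+4m(m+1)\bigr)A.$$

Therefore $f(F)\le\left(B/(m+1)+4m\right)A\le5\sqrt{B}\,A$. Finally, Lemma 1 with $q=1$ gives

$$f(O)\le f(O\cap V_h)+f(F)\le(7\sqrt{B}+1)A.\qquad\blacksquare$$

## IV. RELATED WORK

Without the connectivity requirement, the ratio $e/(e-1)$ is achieved under a cardinality constraint by Nemhauser, Wolsey, and Fisher [2], and under a budget constraint by Sviridenko [3]. Lemma 1 originates in Shearer's entropy inequality [5], and its submodular version can be found in [6]. Neither of our two lemmas is new.

The closest work is that of Kuo, Lin, and Tsai [1], to whom Algorithm 2 and the $O(\sqrt{k})$ bound are due. Their proof uses a tree-covering procedure and a rooted version of the theorem of [2]. Xu et al. [8] obtained the ratio $\lfloor\sqrt{k}\rfloor\,e/(e-1)$ with a different algorithm, and this is smaller than the ratio in Theorem 1. Li et al. [9] reduced the constant further at the cost of a higher running time. To our knowledge, these analyses cover the optimum by segments of an Euler walk, which gives the shortest earlier route to the bound that we know. That route still constructs and counts connected pieces, and it still needs an approximation guarantee against each piece. Inequality (2) replaces both tasks. We have not seen this counting argument used for the problem before.

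For the budgeted problem, [1] proves the ratio $(D_{\max}+1)\,O(\sqrt{B})$, where $D_{\max}$ is the maximum degree, and the ratio $O(\sqrt{B})$ on unit disk graphs. D'Angelo, Delfaraz, and Gilbert [4] removed the degree factor, even in directed graphs. They use a tree-covering lemma, the theorem of [2], and ideas of Bateni, Hajiaghayi, and Liaghat [7]. Theorem 2 is a short proof of the undirected, unrooted case of their result.

More elaborate algorithms achieve asymptotically better ratios. Cervenjak et al. [10] obtain $O(k^{\varepsilon})$ for every fixed $\varepsilon>0$ by recursive greedy selection and tree partitioning. They also point out that a ratio polylogarithmic in $|V|$ follows from earlier work [11], [12]. Belgi and Nutov [13] give a polynomial-time logarithmic approximation for the closely related submodular orienteering problem. We do not improve on these results.

## V. CONCLUSION

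We have proved that the algorithm of Kuo, Lin, and Tsai is a $(2\sqrt{k}+6)$-approximation for the MCS problem. The proof assigns each vertex of the optimum to equally many nearby roots and sums one greedy inequality over those roots. Counting each root as many times as its weight gives a $(7\sqrt{B}+1)$-approximation for the MCSB problem with positive integer weights. Neither proof decomposes a tree or invokes an earlier approximation theorem.
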